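\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\trans}{^{\rm T}}
\newcommand{\gap}{\operatorname{gap}}

\title{The Optimal Polynomial-Time Rate for Multi-Purpose Survey Imputation by Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey agencies often handle item nonresponse by releasing one imputed file, from which users compute cross-tabulations. We determine how accurate these can be when the file must be produced in polynomial time. There are $n$ respondents and $L$ binary items, all subject to nonresponse, and the mean of the data matrix has rank $r$. The case $r=\min(n,L)$ places no restriction on the data. The loss is the mean squared error of the $k$-way tables, for fixed $k\ge2$. With unlimited computing the optimal rate is $1/n$. We give a polynomial-time method, based on matrix completion and a linearized calibration, that attains $1/n+r/L^2$. It does not need to know $r$ and requires no incoherence or eigenvalue condition. We prove that this rate is optimal among polynomial-time methods whenever $r$ is at least a fixed power of $nL$, unless $\mathrm{NP}=\mathrm{RP}$. This holds even if answers are missing completely at random at a known and arbitrarily small rate. In this range, root-$n$ accuracy is feasible exactly when $L$ is at least of order $\sqrt{nr}$. For bounded rank, a second polynomial-time method attains $1/n$ for every $L$.
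\end{abstract}

\section{Introduction}

A questionnaire such as that of the National Health and Nutrition Examination Survey has hundreds of items, and most of them are skipped by some respondents. A common remedy is to fill in the gaps once and let every analyst work with the completed file. Analysts study how items relate to each other, so the file must preserve joint distributions as well as item means.

Existing methods meet this requirement under models or for selected variables. Multiple imputation \citep{rubin,mice} relies on a joint or conditional model. Regression, fractional and balanced donor imputation can be designed to preserve particular relationships \citep{shao,kimfuller,chauvet,eustache}. \citet{basteri} fit a density to the observed marginals under missingness completely at random.

\citet{mao} proposed completing the whole data matrix at once under a low-rank model, and argued that this gives a cheap multi-purpose imputation. Their guarantee for population parameters concerns item means. It bounds the squared error of a doubly robust estimator, averaged over items, by $O_p(r\log n/L)$. Here $n$ is the sample size, $L$ the number of items and $r$ the rank. Their proposal raises three questions. How accurate can the joint tables of one completed file be? What does low rank contribute? Is anything lost by insisting on fast computation?

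We answer these questions for binary items. We use their criterion of average squared error and apply it to all $k$-way tables. For fixed $k\ge2$ the rates are as follows.
\begin{center}
\begin{tabular}{llll}\hline\hline
Data matrix & Computation & Optimal rate & Theorems\\ \hline
Arbitrary & Unlimited & $1/n$ & \ref{thm:stat}\\
Arbitrary, $n$ and $L$ polynomially related & Polynomial & $1/n+1/L$ & \ref{thm:stat}--\ref{thm:hard}\\
Rank $r\ge(nL)^{\epsilon}$, $\epsilon>0$ fixed & Polynomial & $1/n+r/L^2$ & \ref{thm:stat}--\ref{thm:hard}\\
Bounded rank & Polynomial & $1/n$ & \ref{thm:stat}, \ref{thm:fixed}\\ \hline
\end{tabular}
\end{center}
The lower bounds in the two middle rows assume $\mathrm{NP}\ne\mathrm{RP}$, that is, that satisfiability has no randomized polynomial-time algorithm.

The results have three consequences. First, low rank is not needed for statistical accuracy; its benefit is computational. Second, matrix completion can be made optimal. The usual Frobenius-norm bounds for a low-rank estimate \citep{klt} give the rate $r/n+r/L$ for the tables, and two convex programs improve this to $1/n+r/L^2$. Third, no other fast method does better in the worst case. The lower bound covers hot deck, fractional and multiple imputation, and even fully synthetic data.

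Several ideas come from other fields. Linearizing a polynomial at an estimate obtained from randomly revealed coordinates goes back to \citet{akk}. \citet{gmm} used it to maximize one quadratic form given random advice. Their additive error is the single-record analogue of our unrestricted case, and their hardness results assume the exponential time hypothesis together with linear-size probabilistically checkable proofs (PCPs). \citet{uv} used PCPs and digital signatures to show that private synthetic data preserving two-way marginals are hard to generate. There the algorithm sees the full data and is restricted by privacy, whereas here it is restricted only by random nonresponse. Other computational lower bounds for missing data concern worst-case observation patterns \citep{hardt} or contamination by nonignorable missingness \citep{verchand}.

Section~\ref{sec:setup} describes the model and the method. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Supplementary Materials that follow.

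\section{Basic Setup}\label{sec:setup}

\subsection{Notation, Assumption and Model}

We condition on the selected sample and its weights $w_1,\ldots,w_n\ge0$, normalized to sum to one. The complete answers form a matrix $\bY=(y_{ij})\in\{0,1\}^{n\times L}$. Its entries are independent with mean matrix $\bA=(a_{ij})\in[0,1]^{n\times L}$. This is the signal-plus-noise model of \citet{mao} for binary items, with their covariate term absorbed into $\bA$. Taking $\bA=\bY$ shows that every fixed binary matrix is a special case. That case is valid under any sampling design, informative or not.

Let $\delta_{ij}=1$ if $y_{ij}$ is observed and $\delta_{ij}=0$ otherwise. Write $p_{ij}=\Pr(\delta_{ij}=1)$, and let $\wh p_{ij}$ be an estimate of it. The set of fractional completions is
\[
\cX=\{\bX\in[0,1]^{n\times L}: x_{ij}=y_{ij}\text{ whenever }\delta_{ij}=1\}.
\]
A \emph{completed file} is a binary member of $\cX$. Rows are written in lower case, as in $x_i$. For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\bM\|$ is the spectral norm, $\|\bM\|_F$ is the Frobenius norm, and $\|\bM\|_4=\|\bM\bM\trans\|_F^{1/2}$ is the Schatten $4$-norm.

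Fix $k\le L$. Let $J=(j_1,\ldots,j_k)$ range over the $(L)_k=L(L-1)\cdots(L-k+1)$ ordered tuples of distinct items. With $\check x_{ij}=(1-x_{ij},x_{ij})$, the weighted table of the items in $J$ is
\[
T_J(\bX)=\sum_{i=1}^n w_i\,\check x_{ij_1}\otimes\cdots\otimes\check x_{ij_k}\in\mathbb R^{2^k}.
\]
The loss of a file $\bZ$ is
\[
\ell_k(\bZ)=\frac1{(L)_k}\sum_J\|T_J(\bZ)-T_J(\bY)\|^2 .
\]
This is the error caused by nonresponse. The error relative to the population tables is at most twice the sum of $\ell_k$ and the sampling error of the complete-data tables. Summing over one item gives
\begin{equation}\label{eq:marg}
\ell_{k-1}\le2\ell_k ,
\end{equation}
so a bound for order $k$ covers all lower orders.

It is convenient to stack the tables. For $x\in[0,1]^L$ put
\[
\phi(x)=(L)_k^{-1/2}\bigl(\check x_{j_1}\otimes\cdots\otimes\check x_{j_k}\bigr)_J,\qquad \Phi(\bX)=\sum_iw_i\phi(x_i).
\]
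Then $\ell_k(\bZ)=\|\Phi(\bZ)-\Phi(\bY)\|^2$, and $\|\phi(z)\|=1$ for binary $z$.

\subsection{Non-realizability of the Weighted Tables}

The tables themselves are easy to estimate. The inverse probability estimator of $\Phi(\bY)$ is
\[
\tau=(L)_k^{-1/2}\Bigl(\sum_iw_i\bigotimes_{j\in J}\frac{\delta_{ij}}{\wh p_{ij}}\check y_{ij}\Bigr)_J ,
\]
and its mean squared error is $O(1/n)$. However, $\tau$ need not be the collection of tables of any data set. Imputation must find a file whose tables are close to $\tau$. For $k\ge2$ this is a nonconvex problem, because $\Phi$ is a polynomial of degree $k$.

We linearize $\Phi$ at a preliminary completion. The linearization error is controlled by the Schatten $4$-norm of the preliminary error (Lemma~\ref{lem:lin}). That norm is small when the spectral and Frobenius norms are both small, and this determines the construction below.

\subsection{Construction of the Imputed File}\label{sec:method}

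Let $\wt\bY=(\delta_{ij}y_{ij}/\wh p_{ij})$, $w_{\max}=\max_iw_i$ and $\kappa=k(k-1)L^{k/2-1}(L)_k^{-1/2}$. Steps 1 and 2 are carried out for each $s=1,\ldots,\min(n,L)$.

\begin{enumerate}
\item \emph{Completion.} Let $\wh\bA_s=(\wh a_{s,ij})$ be the rank-$s$ truncated singular value decomposition of $\wt\bY$. Let $\bB_s$ minimize, over $\bX\in\cX$,
\begin{equation}\label{eq:step1}
\|\bX-\wt\bY\|+s^{-1/2}\Bigl\{\sum_{\delta_{ij}=0}(x_{ij}-\wh a_{s,ij})^2\Bigr\}^{1/2}.
\end{equation}
\item \emph{Linearized calibration.} With $\Phi'$ the derivative of $\Phi$, let $\bX_s$ minimize, over $\bX\in\cX$,
\begin{equation}\label{eq:step2}
\|\Phi(\bB_s)+\Phi'(\bB_s)(\bX-\bB_s)-\tau\|+\kappa w_{\max}\|\bX-\bB_s\|_4^2 .
\end{equation}
\item \emph{Selection.} Let $\bX^*$ be the $\bX_s$ with the smallest $\|\Phi(\bX_s)-\tau\|$.
\item \emph{Item means.} Write $\theta_j(\bX)=\sum_iw_ix_{ij}$. In each column $j$, move the imputed entries of $\bX^*$ all upward or all downward within $[0,1]$, until $\theta_j$ is as close as possible to $\theta_j(\wt\bY)$. Call the result $\bX^{**}$.
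\item \emph{Rounding.} Output $\wh\bZ$, whose entries are independent Bernoulli variables with means $x^{**}_{ij}$.
\end{enumerate}

Step 2 is a calibration in the spirit of \citet{ds}, applied to the imputed values. Both programs are convex and have polynomial size for fixed $k$. We treat all numerical steps as exact, since a sufficiently small inverse-polynomial tolerance does not affect the bounds.

\subsection{Comparison with Hot Deck Imputation and Multiple Imputation}

Define a \emph{weighted file} to be any finite list of records in $[0,1]^L$ with nonnegative weights that sum to one. Its tables and its loss are defined by the formulas above. Its records need not agree with the observed answers.

Hot deck imputation produces a weighted file. So does fractional imputation with nonnegative weights. Pooling the point estimates of multiple imputation amounts to stacking the imputed data sets, which again gives a weighted file. Our upper bounds are attained by a single completed file, while our lower bounds apply to all weighted files. The estimator $\tau$ escapes the computational lower bound because it is not a file.

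\section{Asymptotic Properties}\label{sec:theory}

We use the following conditions.
\begin{enumerate}
\item[C1] The weights satisfy $w_{\max}\le C_w/n$.
\item[C2] The $y_{ij}$ are independent Bernoulli variables with means $a_{ij}$.
\item[C3] The $\delta_{ij}$ are independent of each other and of $\bY$, and $p_{ij}\ge p_{\min}>0$.
\item[C4] The estimates satisfy $\wh p_{ij}\in[p_{\min},1]$, and $E\{\sum_i(\wh p_{ij}-p_{ij})^2\}^2\le C_p$ for every $j$.
\end{enumerate}
Condition C1 holds when the inclusion probabilities are of the same order. Condition C3 lets the response probabilities depend on covariates and on $\bA$. Condition C4 holds when they are known. It also holds under the itemwise logistic model of \citet{mao} with a fixed number of covariates; see Section~\ref{sec:prelim}. Constants $C$ may change from line to line and depend only on $k$, $C_w$, $p_{\min}$ and $C_p$.

The first result is an elementary benchmark without computational limits.

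\begin{theorem}\label{thm:stat}
Under C1--C4, a completed file $\bZ$ that minimizes $\|\Phi(\bZ)-\tau\|$ satisfies $E\ell_k(\bZ)\le C/n$ for every $\bA$. Conversely, if $w_i=1/n$, $a_{ij}=1/2$ and $p_{ij}=p$, every method has $E\ell_k\ge(1-p)^k/(2n)$.
\end{theorem}

For an integer $1\le r\le\min(n,L)$, say that $\bA$ has \emph{effective rank at most $r$} if $\|\bA-\bA_0\|_F^2\le r(n+L)$ for some $\bA_0$ of rank at most $r$.

\begin{theorem}\label{thm:upper}
Assume C1--C4 and fix $k\ge2$. The file $\wh\bZ$ of Section~\ref{sec:method} is computed in polynomial time. If $\bA$ has effective rank at most $r$, then
\[
E\ell_k(\wh\bZ)\le C\Bigl(\frac1n+\frac r{L^2}\Bigr),\qquad E\ell_1(\wh\bZ)\le\frac Cn .
\]
In particular, $E\ell_k(\wh\bZ)\le C(1/n+1/L)$ for every binary matrix $\bY$.
\end{theorem}

No condition is placed on the singular values or singular vectors of $\bA$. The last statement shows that a long questionnaire can replace a model: for $L\ge n$, one file is root-$n$ accurate whatever the answers are. The next theorem shows that the term $r/L^2$ cannot be removed.

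\begin{theorem}\label{thm:hard}
Fix $k\ge2$ and a rational $p\in(0,1)$. There is a constant $c>0$ with the following property. Let $(n_r,L_r)$, $r=1,2,\ldots$, be dimensions with $r\le\min(n_r,L_r)$, computable from $r$ in time polynomial in $n_rL_r$. Take $w_i=1/n_r$ and $p_{ij}=p$. Suppose that a randomized polynomial-time algorithm, given $p$, $r$ and the observed data, outputs a weighted file with
\[
E\ell_k\le c\,r/L_r^2
\]
for all large $r$ and every binary $n_r\times L_r$ matrix $\bY$ of rank at most $r$.
\begin{enumerate}
\item[(a)] If $n_rL_r$ is bounded by a polynomial in $r$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] There is an absolute constant $c_0>0$ such that, if $\log(n_rL_r)\le r^{c_0}$ for all large $r$, then 3SAT with $\nu$ variables has a randomized algorithm with running time $2^{O(\sqrt\nu)}$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:stat}--\ref{thm:hard} identify $1/n+r/L^2$ as the polynomial-time minimax rate, up to constants, when $r\ge(nL)^\epsilon$ and $\mathrm{NP}\ne\mathrm{RP}$. As usual for such results, the lower bound holds for infinitely many sizes. The conclusion of (b) contradicts the randomized exponential time hypothesis. Under that hypothesis, the same rate is therefore optimal once $r$ exceeds a fixed power of $\log(nL)$.

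Some growth of $r$ is necessary in Theorem~\ref{thm:hard}, as the last result shows.

\begin{theorem}\label{thm:fixed}
Assume C1--C4, fix $k\ge2$, and let $\bA$ have rank at most a given $r\ge1$. A completed file $\bZ$ with $E\ell_k(\bZ)\le Cr^2/n$ can be computed in time $(nL)^{O(r)}$.
\end{theorem}

Thus bounded rank gives root-$n$ accuracy in polynomial time, however short the questionnaire. The independence across items in C2 is essential here. For $r=L$, the hard instances in Theorem~\ref{thm:hard} have independent and identically distributed rows, so their mean matrix has rank one. Moreover, each item is correlated with only a bounded number of other items. Allowing even such sparse error correlation therefore brings back the term $1/L$.

\section{Concluding Remarks}\label{sec:conclusion}

We have found the accuracy with which one efficiently computed file can preserve the joint tables of a survey. Matrix completion followed by linearized calibration attains it. The results are worst-case rates. We have not studied numerical performance, and our constants grow exponentially with $k$.

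Three problems remain. First, the polynomial-time rate is undetermined when the rank is unbounded but below a power of $\log(nL)$. Second, items with many or continuous values call for a different loss. Third, confidence intervals computed from the file need a variance estimator that accounts for the imputation.

\bigskip
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminary Lemmas}\label{sec:prelim}

If $z_1,\ldots,z_n$ are independent random binary records, then $\|\phi(z_i)\|=1$ and C1 give
\begin{equation}\label{eq:round}
E\|\Phi(\bZ)-E\Phi(\bZ)\|^2\le\sum_iw_i^2\le C_w/n .
\end{equation}
If the entries of $z_i$ are independent with mean vector $x_i$, then $E\phi(z_i)=\phi(x_i)$, because the items in each $J$ are distinct.

Our comparison point is the oracle completion $\bar\bY\in\cX$, with $\bar y_{ij}=\delta_{ij}y_{ij}+(1-\delta_{ij})a_{ij}$. Put $\Delta=\|\wt\bY-\bA\|+\|\wt\bY-\bar\bY\|$.

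\begin{lemma}\label{lem:mom}
Under C1--C4, for every fixed $k\ge1$,
\[
E\|\tau-\Phi(\bY)\|^2\le C/n,\qquad E\|\Phi(\bar\bY)-\Phi(\bY)\|^2\le C/n,\qquad E\Delta^4\le C(n+L)^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau^0$ and $\wt\bY^0$ be defined with the true probabilities. Given $\bY$, $\tau^0$ is a sum of independent terms with total mean $\Phi(\bY)$, and the $i$th term has second moment at most $w_i^2p_{\min}^{-k}$. The block $J$ of $\tau-\tau^0$ has norm at most
\[
C(L)_k^{-1/2}\sum_{j\in J}\sum_iw_i|\wh p_{ij}-p_{ij}| .
\]
By the Cauchy--Schwarz inequality, C1 and C4,
\begin{equation}\label{eq:phat}
E\Bigl(\sum_iw_i|\wh p_{ij}-p_{ij}|\Bigr)^2\le C/n .
\end{equation}
This proves the first bound. The second is \eqref{eq:round}, applied conditionally on the response indicators and the observed answers.

The matrices $\wt\bY^0-\bA$ and $\bar\bY-\bA$ have independent, centered and bounded entries. The spectral norm of such a matrix exceeds $C(\sqrt n+\sqrt L+u)$ with probability at most $2e^{-u^2}$ \citep[Theorem 4.4.5]{vershynin}. Its fourth moment is therefore at most $C(n+L)^2$. Finally, C4 gives $E\|\wt\bY-\wt\bY^0\|_F^4\le CL^2$.
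\end{proof}

\begin{lemma}\label{lem:lin}
Let $k\ge2$. For $\bX,\bB\in[0,1]^{n\times L}$,
\[
\|\Phi(\bX)-\Phi(\bB)-\Phi'(\bB)(\bX-\bB)\|\le\kappa w_{\max}\|\bX-\bB\|_4^2 .
\]
For single records, $\|\phi(x)-\phi(b)-\phi'(b)(x-b)\|\le\kappa\|x-b\|^2$. Moreover, $\kappa\le C/L$.
\end{lemma}

\begin{proof}
Let $\bD=\bX-\bB$. Fix a point on the segment from $\bB$ to $\bX$, with rows $u_i$. Put $v_i=(1-u_i,u_i)$ and $e_i=(-d_i,d_i)$ in $\mathbb R^{2L}$, so that $\|v_i\|^2\le L$. The second derivative of $(L)_k^{1/2}\Phi$ in the direction $\bD$ is a sum of $k(k-1)$ terms. Up to the order of the factors, each term consists of some of the coordinates of $\sum_iw_i\,e_i\otimes e_i\otimes v_i^{\otimes(k-2)}$. The squared norm of this tensor is
\[
\sum_{i,i'}w_iw_{i'}\langle e_i,e_{i'}\rangle^2\langle v_i,v_{i'}\rangle^{k-2}\le4w_{\max}^2L^{k-2}\|\bD\bD\trans\|_F^2 .
\]
Taylor's formula with integral remainder gives the first claim. The second is the case $n=1$. The third follows from $(L)_k\ge e^{-k}L^k$.
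\end{proof}

\paragraph{Condition C4 for logistic models.} Suppose that, for item $j$, the logit of $p_{ij}$ is linear in $d$ observed covariates and an intercept, and that $p_{ij}\in[p_{\min},1-p_{\min}]$. Maximize the likelihood over the convex set of coefficients whose fitted probabilities lie in this interval. Let $e\in\mathbb R^n$ be the error in the fitted logits. Let $\Pi$ be the projection on the span of the covariates and the intercept. Strong concavity of the log-likelihood gives
\[
\tfrac12p_{\min}(1-p_{\min})\|e\|^2\le\langle\delta_{\cdot j}-p_{\cdot j},e\rangle\le\|\Pi(\delta_{\cdot j}-p_{\cdot j})\|\,\|e\| .
\]
In an orthonormal basis, the projection has at most $d+1$ coordinates, each with bounded fourth moment by Hoeffding's inequality. Since $|\wh p_{ij}-p_{ij}|\le|e_i|/4$, C4 follows.

\section{Proofs of Theorems \ref{thm:stat} and \ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
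The matrix $\bY$ is itself a completed file. Hence the minimizer satisfies $\|\Phi(\bZ)-\Phi(\bY)\|\le2\|\tau-\Phi(\bY)\|$, and Lemma~\ref{lem:mom} applies.

For the converse, fix $J$. The rows are independent given the data. With probability $(1-p)^k$ a respondent skips all items in $J$. That respondent's cell is then conditionally uniform and adds $(1-2^{-k})/n^2\ge1/(2n^2)$ to the total conditional variance of $T_J(\bY)$. Sum over the respondents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the run with $s=r$. Since $\wh\bA_r$ is at least as close to $\wt\bY$ as $\bA_0$ in Frobenius norm, and $\wh\bA_r-\bA_0$ has rank at most $2r$,
\begin{align*}
\|\wh\bA_r-\bA\|_F^2-\|\bA_0-\bA\|_F^2&\le2\langle\wt\bY-\bA,\wh\bA_r-\bA_0\rangle\\
&\le\sqrt{8r}\,\Delta\bigl(\|\wh\bA_r-\bA\|_F+\|\bA_0-\bA\|_F\bigr).
\end{align*}
Thus $\|\wh\bA_r-\bA\|_F\le\sqrt{r(n+L)}+\sqrt{8r}\,\Delta$.

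The objective \eqref{eq:step1} is therefore at most $\Delta_1=4\Delta+\sqrt{n+L}$ at $\bar\bY$, and hence also at its minimizer $\bB_r$. The difference $\bD=\bar\bY-\bB_r$ vanishes on the observed cells. The triangle inequality gives $\|\bD\|+r^{-1/2}\|\bD\|_F\le2\Delta_1$, so
\[
\|\bD\|_4^2\le\|\bD\|\,\|\bD\|_F\le\sqrt r\,\Delta_1^2 .
\]

Let $H$ be the objective \eqref{eq:step2} with $s=r$. Using Step 3, and then Lemma~\ref{lem:lin} twice,
\[
\|\Phi(\bX^*)-\tau\|\le\|\Phi(\bX_r)-\tau\|\le H(\bX_r)\le H(\bar\bY)\le\|\Phi(\bar\bY)-\tau\|+2\kappa w_{\max}\sqrt r\,\Delta_1^2 .
\]
Now $\kappa w_{\max}\le C/(nL)$ and $r\le n$. By Lemma~\ref{lem:mom},
\begin{equation}\label{eq:xstar}
E\ell_k(\bX^*)\le\frac Cn+\frac{Cr(n+L)^2}{n^2L^2}\le C\Bigl(\frac1n+\frac r{L^2}\Bigr).
\end{equation}

In Step 4, the attainable values of $\theta_j$ form an interval that contains $\theta_j(\bY)$. Hence
\[
|\theta_j(\bX^{**})-\theta_j(\bY)|\le|\theta_j(\wt\bY)-\theta_j(\bY)| ,
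\]
and Lemma~\ref{lem:mom} with $k=1$ gives $E\ell_1(\bX^{**})\le C/n$. All moves in a column have the same sign, so $\sum_iw_i|x^{**}_{ij}-x^*_{ij}|=|\theta_j(\bX^{**})-\theta_j(\bX^*)|$. Changing one tensor factor at a time shows that
\[
\|T_J(\bX^{**})-T_J(\bX^*)\|\le2\sum_{j\in J}|\theta_j(\bX^{**})-\theta_j(\bX^*)| .
\]
It follows that $\|\Phi(\bX^{**})-\Phi(\bX^*)\|^2\le C\{\ell_1(\bX^{**})+\ell_1(\bX^*)\}$. By \eqref{eq:marg}, the bound \eqref{eq:xstar} holds for $\bX^{**}$ with a larger constant.

By \eqref{eq:round}, Step 5 adds at most $C_w/n$ to each expected loss. For the last statement, take $\bA=\bY$ and $r=\min(n,L)$.
\end{proof}

\section{Constraint Systems That Tolerate Random Disclosure}

For the lower bound we need survey records that encode a solution of a hard problem, although the observed answers reveal nothing about that solution. This section supplies the encoding.

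A \emph{constraint graph} is a directed multigraph, with loops allowed, together with a finite alphabet and a set of allowed label pairs for each edge. Its \emph{gap} is the smallest fraction of edges violated by a labeling of the vertices. Degrees count all edge ends, and isolated vertices are always deleted.

\begin{lemma}\label{lem:pcp}
There are constants $\gamma,\eta_0,D_0>0$, an alphabet $\Sigma_0$, and a polynomial-time map from 3SAT formulas with $\nu$ variables to constraint graphs $G=(V,E)$ over $\Sigma_0$ of degree at most $D_0$, with the following properties.
\begin{enumerate}
\item[(i)] If the formula is unsatisfiable, then $\gap(G)\ge\gamma$.
\item[(ii)] If it is satisfiable, there is a random labeling $\sigma$ that satisfies every edge and can be simulated in the following sense. Let $S\subseteq V$ be independent of $\sigma$ and contain each vertex independently with probability at most $\eta_0$. A randomized polynomial-time algorithm, given only the formula and $S$, produces a labeling of $S$ whose joint law with $S$ is within total variation distance $2^{-\nu}$ of the law of $(\sigma|_S,S)$.
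\item[(iii)] In (ii), for each $v$, the labels $\sigma(v)$ and $\sigma(v')$ are independent for all but a bounded number of $v'$.
\end{enumerate}
\end{lemma}

The lemma is a form of zero-knowledge PCP, and we claim no priority for it. Constant-query zero-knowledge PCPs are due to \citet{gos}, who also observed that locally computable transformations preserve zero knowledge; \citet{park} give quasilinear-size ones. We include a proof because we need bounded degree and this particular kind of disclosure. It combines the gap amplification of \citet{dinur} with secret sharing \citep{shamir}, used as in \citet{ikos}. The recursive reduction of the disclosure rate follows the idea of \citet{ais}, and the consistency argument follows \citet{rs} and \citet{viderman}.

\subsection{Two Reductions of Dinur}

A \emph{local reduction} is a polynomial-time map between constraint graphs in which each new vertex \emph{reads} a specified set of old vertices and has a specified function of their labels. These functions must turn every satisfying labeling into a satisfying labeling. The preprocessing, amplification and composition lemmas of \citet{dinur} give an alphabet $\Sigma_0$, which we may take to have at least three letters, and a constant $\beta>0$ such that the following hold.
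\begin{enumerate}
\item[(D1)] For every $M$ there are an alphabet $\Sigma_1$, constants $B\ge1$ and $\gamma_1>0$, and a local reduction from graphs $G$ over $\Sigma_0$ to graphs $H$ over $\Sigma_1$, with $\gap(H)\ge\min\{M\gap(G),\gamma_1\}$. The graph $H$ has degree at most $B$, and each of its vertices reads at most $B$ vertices.
\item[(D2)] For every alphabet $\Sigma$ there is a local reduction from graphs $G$ over $\Sigma$ to graphs $G'$ over $\Sigma_0$, with $\gap(G')\ge\beta\gap(G)$. Each new vertex reads at most two vertices, and the maximum degree grows by at most a constant factor.
\end{enumerate}
In both reductions the number of edges grows by at most a constant factor, and the number of new vertices reading an old vertex is at most a constant times its degree. These constants depend only on $M$ or $\Sigma$.

The locality statements can be read off the constructions. In (D1), each vertex is replaced by one copy per edge end, the graph is made a bounded-degree expander, and a new label lists the labels in a ball of fixed radius. In (D2), each edge is replaced by a gadget of constant size, labeled according to the two ends of that edge.

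\subsection{The Sharing Step}

Apply (D1) with $M=120/\beta$, and identify $\Sigma_1$ with a subset of $\{0,1\}^b$, $b\ge1$. Put
\[
t=4B(B+1),\qquad D=2bt,\qquad K=4bD .
\]
Let $\FF$ be a finite field of characteristic two with more than $K$ elements. Let $\cK$ be a set of $K$ nonzero elements, called \emph{indices}.

For $g\in\FF[x]$ of degree at most $D$, a \emph{certificate} of $g$ is a uniformly random symmetric polynomial $F(x,y,z)$ with degree at most $D$ in each variable and $F(x,0,0)=g(x)$. Its \emph{piece} at $\alpha\in\cK$ is $F_\alpha(y,z)=F(\alpha,y,z)$. Then $F_\alpha(0,0)=g(\alpha)$, and
\begin{equation}\label{eq:cons}
F_\alpha(\alpha',z)=F_{\alpha'}(\alpha,z)\quad\text{as polynomials in }z .
\end{equation}
We need two facts.

\emph{Fact 1. Certificates exist, and for any $I\subseteq\cK$ the law of $(F_\alpha)_{\alpha\in I}$ depends on $g$ only through its values on $I$.}

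If $|I|>D$, these values determine $g$. Otherwise, let $f$ have degree at most $D$ and vanish on $I$. Put $\psi(x)=\prod_{\alpha\in I}(1-x/\alpha)$. The polynomial
\[
f(x)\psi(y)\psi(z)+\psi(x)f(y)\psi(z)+\psi(x)\psi(y)f(z)-2f(0)\psi(x)\psi(y)\psi(z)
\]
is symmetric, equals $f(x)$ at $y=z=0$, and vanishes identically when $x\in I$. Adding it maps the certificates of $g$ bijectively to those of $g+f$ and leaves the pieces in $I$ unchanged. The case $I=\emptyset$ gives existence.

\emph{Fact 2. Assign to each index a list of symmetric polynomials $F_\alpha(y,z)$ of degree at most $D$ in each variable, all lists having the same length. Call two indices consistent if \eqref{eq:cons} holds in every position. If fewer than $K^2/20$ ordered pairs are inconsistent, there is a set of more than $4K/5$ indices on which, in every position, $\alpha\mapsto F_\alpha(0,0)$ agrees with a polynomial of degree at most $D$.}

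Call an index good if it is inconsistent with fewer than $K/4$ indices. More than $4K/5$ indices are good. For two good indices $\alpha,\alpha'$, more than $K/2>D$ indices $\zeta$ are consistent with both. For each of them, symmetry and \eqref{eq:cons} give
\[
F_\alpha(\alpha',\zeta)=F_\zeta(\alpha,\alpha')=F_{\alpha'}(\alpha,\zeta).
\]
Hence $\alpha$ and $\alpha'$ are consistent. Take good indices $\zeta_0,\ldots,\zeta_D$, with Lagrange coefficients $\lambda_0,\ldots,\lambda_D$ for evaluation at zero. For every good $\alpha$,
\[
F_\alpha(0,0)=\sum_s\lambda_sF_\alpha(\zeta_s,0)=\sum_s\lambda_sF_{\zeta_s}(\alpha,0),
\]
which is a polynomial in $\alpha$ of degree at most $D$. This proves Fact 2.

\paragraph{The shared graph.} Let $H$ be an output of (D1). For each edge $e$, choose a polynomial map $Q_e:\FF^{2b}\to\FF^{2b+1}$ of degree at most $2b$ whose zeros are exactly the allowed label pairs. Its components are $x_s(x_s-1)$ for $s\le2b$, and the multilinear polynomial that is zero on the allowed pairs and one elsewhere on $\{0,1\}^{2b}$.

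Given a satisfying labeling $\sigma_H$, choose for each vertex $v$, independently, a uniformly random $g_v\in\FF[x]^b$ of degree at most $t$ with $g_v(0)=\sigma_H(v)$. Call the values $g_v(\alpha)$ its \emph{shares}. For $e=(v,v')$,
\[
h_e(x)=Q_e\{g_v(x),g_{v'}(x)\}/x
\]
is a vector of polynomials of degree at most $D$. Draw independent certificates of all coordinates of all $g_v$ and $h_e$.

The new graph $H'$ has vertices $(v,\alpha)$, $\alpha\in\cK$. The label of $(v,\alpha)$ lists the pieces at $\alpha$ for $g_v$ and for each $h_e$ with $e$ leaving $v$, padded with zeros to a fixed length. The alphabet consists of all lists of that length as in Fact 2. For each edge $e=(v,v')$ and each $(\alpha,\alpha')\in\cK^2$, there are three constraints:
\begin{enumerate}
\item[(1)] the labels of $(v,\alpha)$ and $(v,\alpha')$ are consistent;
\item[(2)] the labels of $(v',\alpha)$ and $(v',\alpha')$ are consistent;
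\item[(3)] the constant terms of the pieces at $(v,\alpha)$ and $(v',\alpha)$ satisfy $Q_e\{g_v(\alpha),g_{v'}(\alpha)\}=\alpha h_e(\alpha)$.
\end{enumerate}
The labeling just described satisfies all of them. The degree of $H'$ is at most $3KB$.

We claim that
\begin{equation}\label{eq:sixty}
\gap(H')\ge\gap(H)/60 .
\end{equation}
Take any labeling of $H'$. At each $v$ where Fact 2 applies, it defines polynomials $g_v$ and $h_e$ of degree at most $D$. Label $v$ by $g_v(0)$ if this is a letter of $\Sigma_1$, and arbitrarily in all other cases.

Suppose that fewer than $K^2/20$ of the $3K^2$ constraints of $e=(v,v')$ fail. Then Fact 2 applies at both ends, and (3) fails for fewer than $K/20$ indices. So $Q_e\{g_v(x),g_{v'}(x)\}-xh_e(x)$ vanishes at more than $11K/20>2bD$ points. Its degree is at most $2bD$, so it vanishes identically. Setting $x=0$ shows that $e$ is satisfied. Every violated edge of $H$ thus accounts for at least $K^2/20$ violated constraints, which proves \eqref{eq:sixty}.

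\subsection{Proof of Lemma~\ref{lem:pcp}}

Three-colorability of graphs of degree at most four is NP-complete \citep{gjs}. We can therefore convert the formula into a constraint graph $G_0$ over $\Sigma_0$, of degree at most four, that is satisfiable exactly when the formula is. By taking disjoint copies, we may assume that it has $m\ge\max(2\nu,16)$ edges.

For $l=1,\ldots,R=\lceil\log_2m\rceil$, obtain $G_l$ from $G_{l-1}$ by applying (D1), the sharing step and (D2). Set $G=G_R$. Each round multiplies the size by at most a constant, so the construction takes polynomial time. The output of (D1) has degree at most $B$ whatever its input. Hence the degrees of all $G_l$ are bounded by one constant $D_0$.

\paragraph{Part (i).} With $\gamma=\min(1,\beta\gamma_1/60)$, we have $\gap(G_l)\ge\min\{2\gap(G_{l-1}),\gamma\}$. For an unsatisfiable formula, $\gap(G_0)\ge1/m$, so $\gap(G)\ge\gamma$.

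\paragraph{Part (ii).} Fix a satisfying labeling $\sigma_0$ of $G_0$. The rounds produce random satisfying labelings $\sigma_1,\ldots,\sigma_R=\sigma$.

Consider round $l$, with intermediate graphs $H$ and $H'$. Say that the vertex $(v,\alpha)$ of $H'$ \emph{uses} the share $g_v(\alpha)$ and the shares $g_{v'}(\alpha)$ for all edges $(v,v')$. A vertex of $G_l$ uses the shares used by the vertices it reads, so it uses at most $2(B+1)$ shares. For a set $S$ of vertices of $G_l$, call a vertex $u$ of $H$ \emph{exposed} if $S$ uses more than $t$ shares of $g_u$. Let $\partial S$ be the set of vertices of $G_{l-1}$ read by exposed vertices.

The conditional law of $\sigma_l|_S$ given $\sigma_{l-1}$ can be sampled in polynomial time from $\sigma_{l-1}|_{\partial S}$ alone. Indeed, if $u$ is not exposed, its used shares are independent and uniform whatever its label. If $u$ is exposed, we can compute its label and draw $g_u$. The used shares determine the required values $h_e(\alpha)$. By Fact 1, we can then draw the required pieces, and these determine $\sigma_l|_S$. Consequently, if $R$ applications of $\partial$ turn $S\subseteq V$ into the empty set, we can sample $\sigma|_S$ exactly without knowing $\sigma_0$.

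It remains to show that this event is very likely. Call a random set $S$ \emph{$\eta$-sparse} if $\Pr(X\subseteq S)\le\eta^{|X|}$ for every fixed $X$. For a set $X$ of vertices of $G_{l-1}$, let $N(X)$ consist of the vertices of $G_l$ that use a share of some $g_u$ with $u$ reading a vertex of $X$. All degrees are bounded, so $|N(X)|\le\Lambda|X|$ for a constant $\Lambda$ that does not depend on $l$.

If $X\subseteq\partial S$, at least $|X|/B$ exposed vertices read vertices of $X$. Counting their used shares gives
\[
|S\cap N(X)|\ge\frac{t|X|/B}{2(B+1)}=2|X| .
\]
A union bound over the subsets of $N(X)$ of size $2|X|$ shows that, if $S$ is $\eta$-sparse, then $\partial S$ is $2^\Lambda\eta^2$-sparse.

Take $\eta_0=2^{-\Lambda-1}$. After $R$ applications of $\partial$, the set is $2^{-2^R}$-sparse. As $G_0$ has at most $2m$ vertices, the set is nonempty with probability at most $2m2^{-m}\le2^{-\nu}$. In that case the simulator returns arbitrary labels.

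\paragraph{Part (iii).} Two vertices of $G$ together use at most $4(B+1)\le t$ shares in the last round, so they expose nothing. If they do not use shares of a common $g_u$, the sampling procedure above generates their labels independently. Each vertex has a common $g_u$ with only a bounded number of others. \qed

\section{Proof of Theorem~\ref{thm:hard}}

In this section constants may depend on $p$. By \eqref{eq:marg}, it suffices to treat $k=2$. Given a formula with $\nu$ variables, form the graph $G=(V,E)$ of Lemma~\ref{lem:pcp}.

\paragraph{Hiding a bit in a block of items.} Encode $x\in\{0,1\}$ by a uniformly random string of length $2h+1$ with $h+x$ ones. Let $\mu_x$ be the law of this string after each entry is independently erased with probability $1-p$.

Under $x=0$, let $U$ and $U'$ count the erased ones and the erased zeros. They are binomial with $h$ and $h+1$ trials, and both are determined by the erased string. Since $\binom{2h+1}{h}=\binom{2h+1}{h+1}$, the likelihood ratio of $\mu_1$ to $\mu_0$ is
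\[
\binom{U+U'}{U+1}\Big/\binom{U+U'}{U}=\frac{U'}{U+1} .
\]
By the law of large numbers, $E\min\{1,U'/(U+1)\}\to1$ as $h\to\infty$. So the total variation distance $\eta$ between $\mu_0$ and $\mu_1$ tends to zero. Fix $h$ such that $\eta\le\eta_0/|\Sigma_0|$. We can then write
\begin{equation}\label{eq:mix}
\mu_x=(1-\eta)\mu_*+\eta\mu'_x ,
\end{equation}
where $\mu_*$ does not depend on $x$ and all probabilities are fixed rational numbers.

\paragraph{The records.} Use one block for each pair $(v,s)\in V\times\Sigma_0$. This gives $r=(2h+1)|V||\Sigma_0|$ items. Append items that are identically zero to reach $L=L_r$ items, and put $n=n_r$.

For a satisfiable formula, generate the $n$ records independently as follows. Draw $\sigma$ as in Lemma~\ref{lem:pcp}, and encode the indicator of $\sigma(v)=s$ in block $(v,s)$, independently across blocks. The resulting matrix $\bY$ has rank at most $r$. By part (iii) of the lemma, each item is correlated with a bounded number of others, as claimed after Theorem~\ref{thm:fixed}.

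The observed data can be simulated from the formula alone. For each record, toss a coin of bias $\eta$ for each block. Let $S$ contain the vertices with at least one head. Vertices enter $S$ independently with probability at most $\eta_0$. Simulate $\sigma|_S$, and draw each erased block from $\mu'_x$ after a head and from $\mu_*$ after a tail. By \eqref{eq:mix}, the simulated data are within total variation distance $n2^{-\nu}$ of the real data. The rational probabilities can be sampled with an additional error of the same order.

\paragraph{A quadratic test.} For a binary record $z$, let $\xi_{vs}$ be the number of ones in block $(v,s)$ minus $h$. Define
\begin{align*}
q(z)={}&\sum_{v}\Bigl\{\sum_s\xi_{vs}(\xi_{vs}-1)+\Bigl(\sum_s\xi_{vs}-1\Bigr)^2\Bigr\}\\
&+\sum_{e=(v,v')}\ \sum_{(s,s')\text{ not allowed on }e}(\xi_{vs}+\xi_{v's'})(\xi_{vs}+\xi_{v's'}-1).
\end{align*}
Every term is a nonnegative integer, and $q$ vanishes on the records generated above.

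If the term of a vertex $v$ is zero, exactly one $\xi_{vs}$ equals one and the others are zero. This assigns a label to $v$. Label the other vertices arbitrarily. Every violated edge either has a positive term of its own or meets a vertex with a positive term. So at most $D_0q(z)$ edges are violated. For an unsatisfiable formula we conclude that
\begin{equation}\label{eq:sound}
q(z)\ge\gamma|E|/D_0\ge c_1r\quad\text{for every binary }z ,
\end{equation}
where $c_1>0$ is a constant.

Using $z_j^2=z_j$, write $q(z)=q_0+\sum_jq_jz_j+\sum_{j\ne l}q_{jl}z_jz_l$. This formula extends $q$ to $[0,1]^L$. The extension is the expectation under independent rounding, so \eqref{eq:sound} holds for fractional records too. Because $G$ has bounded degree, only $O(r)$ of the coefficients $q_j$ and $q_{jl}$ are nonzero, and each is $O(1)$.

The mean of $z_jz_l$ is a cell of the table of $(j,l)$. The mean of $z_j$ is a sum of two cells of the table of $j$ with any fixed partner. Since $q$ vanishes on every row of $\bY$, the Cauchy--Schwarz inequality shows that, for any weighted file,
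\begin{equation}\label{eq:test}
\text{weighted mean of }q\ \le\ C_1\sqrt r\,L\,\ell_2^{1/2},
\end{equation}
where $C_1$ is a constant.

\paragraph{The reduction.} Take $c<c_1^2/(4C_1^2)$. If $r$ is too small for the assumed guarantee to apply, $G$ has bounded size and we decide its satisfiability directly. Otherwise, simulate the observed data and run the algorithm, stopping it at its time bound. Accept if some output record has $q<c_1r$.

By \eqref{eq:sound}, an unsatisfiable formula is never accepted. Now let the formula be satisfiable. On real data, Markov's inequality gives $\ell_2\le4cr/L^2$ with probability at least $3/4$. On that event, \eqref{eq:test} shows that some record has $q<c_1r$. On simulated data we therefore accept with probability at least $3/4-O(n2^{-\nu})$.

After duplicate clauses are removed, $r\le\nu^{C_2}$ for all large $\nu$, with $C_2$ an absolute constant. In case (a), $n$ and $L$ are polynomial in $\nu$, so 3SAT is in RP. In case (b), take $c_0=1/(2C_2)$. Then $nL\le e^{\sqrt\nu}$, so $n2^{-\nu}\to0$ and the running time is $2^{O(\sqrt\nu)}$. \qed

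\section{Proof of Theorem~\ref{thm:fixed}}

We may assume $r\le L$. We first build a short list of points that approximate the rows of $\bA$. Each respondent then receives a mixture over that list.

\paragraph{Candidate subspaces.} Put $c_{jl}=\sum_iw_ia_{ij}a_{il}$ and $\wh c_{jl}=\sum_iw_i\wt y_{ij}\wt y_{il}$. For $j\ne l$, the version of $\wh c_{jl}$ with the true probabilities is unbiased and has variance $O(1/n)$. By \eqref{eq:phat},
\begin{equation}\label{eq:cjl}
E(\wh c_{jl}-c_{jl})^2\le C/n\qquad(j\ne l).
\end{equation}
For each set $S$ of at most $r$ items, let $\mathcal V_S\subseteq\mathbb R^L$ be spanned by the coordinate vectors of the items in $S$ and the vectors $\wh c_j=(\wh c_{jl})_l$, $j\in S$. Its dimension is at most $2r$.

Let $S$ index a basis of the column space of $\bA$ that has maximal volume among bases formed from columns of $\bA$ \citep{gt}. This set is not random. By Cramer's rule, there are vectors $W_j\in[-1,1]^L$ with $a_i=\sum_{j\in S}a_{ij}W_j$ for all $i$. Let $\Pi$ be the projection on the orthogonal complement of $\mathcal V_S$. It annihilates $\wh c_j$, $j\in S$, and all vectors supported on $S$. With $c_j=(c_{jl})_l$,
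\[
\rho:=\sum_iw_i\|\Pi a_i\|^2=\sum_{j\in S}W_j\trans\Pi c_j\le\sqrt L\sum_{j\in S}\Bigl\{\sum_{l\notin S}(\wh c_{jl}-c_{jl})^2\Bigr\}^{1/2}.
\]
By \eqref{eq:cjl}, $E\rho^2\le Cr^2L^2/n$.

In every candidate subspace, take a cubic grid that comes within squared distance $L/\sqrt n$ of each point of norm at most $\sqrt L$. The union $\mathcal U$ of these grids has $(nL)^{O(r)}$ points. If $u_i$ is the point of $\mathcal U$ nearest to $a_i$, then
\begin{equation}\label{eq:net}
\sum_iw_i\|a_i-u_i\|^2\le\rho+L/\sqrt n .
\end{equation}

\paragraph{The file.} For $u\in\mathcal U$, let $b_{iu}$ agree with the observed answers of respondent $i$, and equal $u$, truncated to $[0,1]$, on the other items. Choose probability vectors $(\omega_{iu})_u$, and records $x_{iu}\in[0,1]^L$ that agree with the observed answers, to minimize
\[
\Bigl\|\sum_{i,u}w_i\omega_{iu}\{\phi(b_{iu})+\phi'(b_{iu})(x_{iu}-b_{iu})\}-\tau\Bigr\|+\kappa\sum_{i,u}w_i\omega_{iu}\|x_{iu}-b_{iu}\|^2 .
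\]
In the variables $\omega_{iu}$ and $\omega_{iu}x_{iu}$, this is a second-order cone program of size $(nL)^{O(r)}$. Independently for each $i$, draw $u$ with probabilities $\omega_{iu}$ and round the entries of $x_{iu}$ independently. Call the resulting completed file $\bZ$.

By the single-record form of Lemma~\ref{lem:lin}, the distance from $E\{\Phi(\bZ)\mid\text{data}\}$ to $\tau$ is at most the optimal value of the program. To bound that value, put all the mass of respondent $i$ on $u_i$ and take $x_{iu_i}=\bar y_i$. Truncation gives $\|\bar y_i-b_{iu_i}\|\le\|a_i-u_i\|$. By Lemma~\ref{lem:lin} and \eqref{eq:net}, the optimal value is at most
\[
\|\Phi(\bar\bY)-\tau\|+2\kappa(\rho+L/\sqrt n).
\]
Since $\kappa\le C/L$, Lemma~\ref{lem:mom} and \eqref{eq:round} give $E\ell_k(\bZ)\le Cr^2/n$. \qed

\end{document}
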